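# Rounding assignments k-wise independently with at most k+1 jobs per group, for large k

Claude

*Autonomous unpublished manuscript*

**Abstract** Dependent-rounding schemes for weighted completion time divide the edges at each machine into groups of fractional mass at most one, and control the correlation of pairs of edges. The strong-negative-correlation guarantee does not bound the number of jobs that a group receives. We ask how small such a bound can be if the jobs must choose their machines exactly $k$-wise independently. No bound below $k$ is possible. We prove that, for all $k$ above a (large) absolute constant, $k+1$ is always achievable, and the optimal value $k$ is achievable for every group of mass at most $1-2^{-k}$. As a consequence, strong negative correlation with constant $1/4$ is compatible with a constant bound on every group. These are existence results: we do not give a polynomial-time sampler.

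**Keywords** Scheduling · Dependent Rounding · Limited Independence · Cluster Expansion

## 1 Introduction

We study the rounding of a fractional assignment of jobs to machines. The input is a simple bipartite graph $G=(U\cup V,E)$, with machines $U$ and jobs $V$, and a vector $y\in[0,1]^E$. Write $\delta(v)$ for the edges at $v$, and $y(S)=\sum_{e\in S}y_e$ for the *mass* of $S$. Every job has $y(\delta(v))=1$. We are also given disjoint *groups* $H\subseteq E$, each consisting of edges at one machine and having mass at most one. The output is a random set $E^*$ that contains one edge of each job.

Two roundings are classical. A random matching of jobs to groups puts at most one job in each group and preserves linear objectives in expectation (Shmoys and Tardos, 1993). Independent rounding controls the expectation of higher-degree objectives too, but a group may receive all of its jobs.

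Weighted completion time is a quadratic objective, and its study led to schemes between these two. Bansal et al. (2021) achieve $\Pr[e,e'\in E^*]\le y_ey_{e'}$ for distinct edges at one machine, with a further factor $1-\zeta$ inside a group. This is *strong negative correlation*. Baveja et al. (2024) raised $\zeta$ from $1/108$ to $1/27$, and Harris (2026) raised it to $0.20249$. Bounds that depend on the edge values appear in Im and Shadloo (2020), Harris (2025) and Harris et al. (2026). None of these guarantees caps the load of a group. Li (2025) obtains at most one job per group, but gives up the pairwise inequality to do so.

### 1.1 Correlation guarantees and their connection with group loads

Some trade-off is unavoidable. Take two machines, four jobs and $y\equiv1/2$. Let the groups be $\{1,2\},\{3,4\}$ on one machine and $\{2,3\},\{4,1\}$ on the other. If no group may get two jobs, then jobs 1 and 3 always travel together and are positively correlated. We ask how much room the groups need before all low-order correlation can be removed.

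**Property 1.1 [Job Assignment]:** $|E^*\cap\delta(v)|=1$ for every job $v$.

**Property 1.2 [$k$-wise Independence]:** $\Pr[T\subseteq E^*]=\prod_{e\in T}y_e$ for every set $T$ of at most $k$ edges with distinct jobs.

**Property 1.3 [Cap $c$]:** $|E^*\cap H|\le c$ for every group $H$, with probability one.

Under Properties 1.1 and 1.2, every polynomial objective of degree at most $k$ has the same expectation as under independent rounding. Let $c(k)$ be the least cap for which all three properties can be met on every instance. Matchings show that $c(1)=1$. Also $c(k)\ge k$, since a group with $k$ edges of value $1/(2k)$ must sometimes receive all of them.

A folklore construction attains $k$ in one very symmetric case. Identify both the jobs and the machines with a field $\mathbb F_q$, where $q\ge k$. Let $y\equiv1/q$, with one group per machine, and assign the jobs by a random monic polynomial of degree $k$. We show that, for large $k$, arbitrary instances need at most one more unit:
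$$k\le c(k)\le k+1\qquad\text{for all }k\ge k_0,$$
where $k_0$ is an absolute constant. The extra unit is not needed in groups of mass at most $1-2^{-k}$. Since $c$ is nondecreasing, $c(k)=k+O(1)$ for all $k$. In Section 5 we deduce that strong negative correlation with $\zeta=1/4$ can coexist with a constant cap.

**Earlier work on limited independence.** The closest published results that we know of give approximate independence. Partial resampling yields loads that do not grow with the instance (Harris and Srinivasan, 2019). The Moser–Tardos distribution is approximately $k$-wise independent under suitable conditions (Harris, 2020). Byrka et al. (2017) obtain near-independence on small sets under one linear constraint. Benjamini et al. (2012) study how far exact $k$-wise independence can move the probability of an event. Here we must exclude unboundedly many interacting events, with no error in the moments and with a cap at most one above the trivial lower bound.

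## 2 Construction

We state the main theorem and then build the distribution in three phases, recording the facts that the analysis needs.

**Theorem 1** *Let $k\ge k_0=2^{63}$. For every instance as in Section 1, there is a distribution on sets $E^*\subseteq E$ such that:*

*(a) every job $v$ has $|E^*\cap\delta(v)|=1$ with probability one;*

*(b) $\Pr[T\subseteq E^*]=\prod_{e\in T}y_e$ for every set $T$ of at most $k$ edges with distinct jobs;*

*(c) with probability one, every group $H$ has $|E^*\cap H|\le k+1$, and $|E^*\cap H|\le k$ if $y(H)\le1-2^{-k}$.*

**Remark.** We have made no attempt to optimize $k_0$.

**Notation.** Delete the edges of value zero, and put $C=k+1$. A *pattern* is a set $T$ of between $1$ and $k$ edges with distinct jobs. For any edge set $S$, we write $V(S)$ for its jobs and $a^S=\prod_{e\in S}a_e$. An *assignment* $x$ has one edge at each job, and is identified with its indicator vector. Let $X_e$ be the function $x\mapsto x_e$, and let $\eta_e=X_e-y_e$. In Sections 2–4, $\mathbb E$ refers to independent rounding. We will construct a density with respect to that distribution.

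**Phase 1 (Capping one group).** Call $H$ *loose* if $y(H)\le1-2^{-k}$, and *tight* otherwise. If a tight group has an edge of value above $1/2$, remove that edge from the group. What remains is loose, and a cap of $k$ on it gives a cap of $k+1$ on the original group. So we may assume that tight groups have only values at most $1/2$. Then every group satisfies
$$\prod_{e\in H}(1-y_e)\ge2^{-k}.\tag{1}$$
Indeed, the product is at least $1-y(H)$ for a loose group, and at least $4^{-y(H)}$ for a tight one.

Give loose groups cap $k$ and tight groups cap $k+1$. An assignment is *feasible* if it respects all caps. A *crowd* is a subset of a group with more than $k$ edges. For a function $a$ on assignments and a set $S\subseteq H$, let $a|_S(x)$ be the value of $a$ after the jobs of $S$ are moved to their edges in $S$.

**Observation 2.1.** For each group $H$ there are numbers $b_S$, with $|b_S|\le4^{|S|}$, such that the operator
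$$R_Ha=a+\sum_{\text{crowds }S\subseteq H}b_S\,\eta^S\,a|_S$$
has the following properties.

(i) For every $a$, the function $R_Ha$ vanishes wherever $H$ exceeds its cap.

(ii) The function $F_H:=R_H1$ is at least $2^{-k}$ wherever $H$ respects its cap.

*Proof* Put $\nu_e=\eta_e/(1-y_e)$ and
$$p(t)=\sum_{S\subseteq H}(t-1)^{|S|}\,\nu^S\,a|_S .$$
Let $R^{(m)}a$ be the sum of the coefficients of $t^0,\dots,t^m$ in $p$. Take $R_H=R^{(k)}$ if $H$ is loose, and $R_H=\frac12(R^{(k)}+R^{(k+1)})$ if it is tight. The corresponding sum of coefficients of $(t-1)^s$ is $1$ for $s=0$, is $0$ for $1\le s\le m$, and is always at most $2^s$ in absolute value. With (1), this gives the stated form of $R_H$.

Now evaluate at $x$, and let $A=x\cap H$. For $e\in A$ we have $\nu_e=1$, and moving its job to $e$ changes nothing. Hence $t^{|A|}$ divides $p(t)$, which proves (i).

For $a=1$ we get $p(t)=t^{|A|}\prod_{e\in H\setminus A}(1-ty_e)/(1-y_e)$. Let $\sigma_j$ be the elementary symmetric polynomials of the values on $H\setminus A$. If $|A|\le m$, then
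$$R^{(m)}1=\frac{\sum_{j\le m-|A|}(-1)^j\sigma_j}{\prod_{e\in H\setminus A}(1-y_e)} .$$
Since $\sigma_{j+1}\le\sigma_1\sigma_j\le\sigma_j$, the numerator is at least $1-\sigma_1\ge1-y(H)\ge0$. This settles loose groups. When $m-|A|$ is even and nonnegative, the Bonferroni inequalities give $R^{(m)}1\ge1$. If $|A|\le k+1$, this applies to one of $m=k$ and $m=k+1$. So $F_H\ge1/2$ for tight groups. □

**Phase 2 (Forming the corrections).** The product $\prod_HF_H$ enforces all the caps. However, groups share jobs, so its low-order moments are slightly wrong. We introduce parameters to repair them.

An array $\theta=(\theta_T)$ indexed by patterns is *centred* if
$$\sum_{e\in\delta(v)}y_e\,\theta_{T\cup\{e\}}=0\tag{2}$$
whenever $T$ is empty or a pattern, $|T|<k$, and $v\notin V(T)$. A vector $\omega\in\mathbb R_{\ge0}^E$ is *admissible* if $\omega(\delta(v))\le C$ for every job and $\omega(H)\le C$ for every group. The admissible vectors form a convex set. It contains $Cy$, all feasible assignments, and the indicator vectors of all patterns. Define the norm
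$$\|\theta\|_*=\max_{\omega\text{ admissible}}\ \max_{v\in V}\ \sum_{T:\,v\in V(T)}|\theta_T|\,\omega^T .$$
Put $\varepsilon=2^{-32k}$. Let $\mathcal B$ be the compact convex set of centred arrays with $\|\theta\|_*\le\varepsilon$.

For $\theta\in\mathcal B$, a set $W$ of between $1$ and $k$ jobs, and a group $H$, define
$$\theta_W=\sum_{T:\,V(T)=W}\theta_TX^T,$$
$$\varphi_{W,H}=R_H\theta_W-F_H\theta_W=\sum_{S}b_S\,\eta^S\,(\theta_W|_S-\theta_W).\tag{3}$$
The last sum runs over the crowds $S\subseteq H$ with $V(S)\cap W\ne\emptyset$, as the other crowds contribute zero.

**Phase 3 (Assembling the density).** Jobs and groups are together called *sites*. Consider a finite collection of objects $\gamma$, each occupying a set of $|\gamma|\ge1$ sites and having a weight $w(\gamma)$. Its *packing sum* is the sum of $\prod_\gamma w(\gamma)$ over all families of objects with pairwise disjoint sites. The empty family contributes $1$.

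An *item* is either a set $W$ as above, which occupies its jobs, or a pair $(W,H)$, which also occupies $H$. Summing over site-disjoint families $\mathcal I$ of items, put
$$f_\theta=\sum_{\mathcal I}\ \prod_{W\in\mathcal I}\theta_W\prod_{(W,H)\in\mathcal I}\varphi_{W,H}\prod_{H\text{ not occupied by }\mathcal I}F_H .\tag{4}$$
For a suitable $\theta$, we will output the assignment $x$ with probability $y^xf_\theta(x)/\mathbb Ef_\theta$.

**Observation 2.2.** The function $f_\theta$ vanishes on infeasible assignments.

*Proof* For each group $H$, every term of (4) contains $F_H$ or some $\varphi_{W,H}$. Both vanish when $H$ exceeds its cap. □

A *diagram* $D$ is a nonempty collection of job-disjoint patterns and of crowds from distinct groups, connected under the relation of sharing a job. Let $P(D)$ be the set of all its edges. The diagram occupies the jobs of $P(D)$ and the groups of its crowds. Define
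$$f_D=\prod_{S\in D}b_S\eta^S\ \prod_{T\in D}\theta_T\ \sum_{M}\ \prod_{T\text{ unmatched}}X^T\prod_{(T,S)\in M}\big(X^T|_S-X^T\big).\tag{5}$$
Here $S$ ranges over the crowds of $D$ and $T$ over its patterns. The sum is over partial matchings $M$ between the two in which matched pairs share a job. The function $f_D$ depends only on the jobs of $D$.

**Observation 2.3.** The function $f_\theta$ is the packing sum of the diagrams with weights $f_D$.

*Proof* Expand every $F_H$, $\theta_W$ and $\varphi_{W,H}$ in (4). A term is specified by job-disjoint patterns, at most one crowd per group, and a matching that records which pairs came from a factor $\varphi_{W,H}$. Split the term into connected components. Each matched pair lies within one component, so the sum over matchings factorizes. □

### 2.1 Main changes from earlier methods

Packing sums are the polymer partition functions of statistical mechanics. The two inductions in Section 4 follow Dobrushin (1996) and Kotecký and Preiss (1986). Prescribing correlations by a cluster expansion and a fixed point is also a known idea; see Koralov (2005). For a single group, $R^{(k)}1$ is truncated inclusion–exclusion.

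Two further ingredients bring the cap down to $k+1$. The first is the norm $\|\cdot\|_*$, in which $Cy$ is admissible. It gives a diagram a factor $1/C$ for every edge beyond the first $k$, so diagrams with two crowds are negligible. A diagram with one crowd and one pattern is not negligible at this cap. The second ingredient, $\varphi_{W,H}$, cancels its effect exactly.

## 3 Analysis

We record low-order moments in a commutative algebra $\mathcal A$. Its basis consists of $1$ and the monomials $z^T$ for patterns $T$. A product of monomials is zero if it repeats a job or has degree above $k$. Every $\omega\ge0$ gives a submultiplicative seminorm $\|a\|_\omega=|a_\emptyset|+\sum_T|a_T|\omega^T$.

An element with positive constant term has an inverse and a logarithm. Both are polynomials in that element, because the nonconstant part is nilpotent. The elements whose coefficients satisfy (2) form a subalgebra, since
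$$(ab)_{T\cup\{e\}}=\sum_{A\subseteq T}\big(a_{A\cup\{e\}}\,b_{T\setminus A}+a_A\,b_{(T\setminus A)\cup\{e\}}\big).$$

The *transform* of a function $a$ on assignments is
$$\widehat a=\mathbb Ea+\sum_T\mathbb E\big[a\,\eta^T/y^T\big]\,z^T .$$
It satisfies (2), because $\sum_{e\in\delta(v)}\eta_e=0$. It involves only jobs on which $a$ depends. If $a$ and $b$ depend on disjoint sets of jobs, then $\widehat{ab}=\widehat a\,\widehat b$. For $e\in\delta(v)$,
$$\widehat{X_e}=z_e+y_e\Big(1-\sum_{e'\in\delta(v)}z_{e'}\Big).\tag{6}$$
This has two consequences:
$$\widehat{\theta_W}=\sum_{T:\,V(T)=W}\theta_Tz^T,\qquad\widehat{\eta^S}=0\ \text{ for every crowd }S.\tag{7}$$
For the first, (2) cancels every term that uses the second summand of (6). For the second, $\widehat{\eta^S}$ is a product of more than $k$ elements with no constant term.

We will use the following two lemmas.

**Lemma 1** *Suppose that objects have weights in $\mathcal A$, and that every site $i$ satisfies*
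$$\sum_{\gamma\ni i}2^{|\gamma|}\|w(\gamma)\|_\omega\le\alpha\le1/2 .$$
*Let $Z$ be their packing sum, and let $Z^{-i}$ be the packing sum of the objects that avoid $i$. Then both have positive constant term, and*
$$\Big\|\log Z-\log Z^{-i}-\sum_{\gamma\ni i}w(\gamma)\Big\|_\omega\le2\alpha^2 .$$

**Lemma 2** *Let $\theta\in\mathcal B$, let $\pi$ be admissible, and put $\mathrm{wt}_\pi(D)=(\pi/64)^{P(D)}\prod_{T\in D}|\theta_T|$. For every site $i$ and every $j\ge0$, the diagrams that occupy $i$ and have at least $j$ patterns have total $\mathrm{wt}_\pi$ at most $\varepsilon^j$.*

Their proofs are in Section 4. We now derive Theorem 1 from them.

**Step 1: $f_\theta\ge0$ for every $\theta\in\mathcal B$.** By Observation 2.2, it suffices to consider a feasible $x$. Then $f_\theta(x)/\prod_HF_H(x)$ is the packing sum of the items with the real weights $\theta_W(x)$ and $\varphi_{W,H}(x)/F_H(x)$. We check the hypothesis of Lemma 1 at a site $i$.

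Since $x$ is admissible, $\sum_{W\ni i}|\theta_W(x)|\le\varepsilon$.

In (3), each of $\theta_W(x)$ and $\theta_W|_S(x)$ equals $\theta_T$ for a pattern $T\subseteq x\cup S$ with $V(T)=W$. The pair $\{T,S\}$ is a diagram that occupies all the sites of $(W,H)$, and each such diagram arises at most twice. Its edge set $P$ satisfies $|P\cap x|\le2k+1$ and $|\eta^S(x)|\le y^{P\setminus x}$.

The vector $\pi=(x+512y)/2$ is admissible. It satisfies $4y_e\le\pi_e/64$ for all $e$, and $4\le512\,\pi_e/64$ for $e\in x$. Hence
$$|b_S\,\eta^S(x)\,\theta_T|\le512^{2k+1}\,\mathrm{wt}_\pi(\{T,S\}).$$
By Lemma 2, $\sum_{(W,H)\ni i}|\varphi_{W,H}(x)|\le2^{18k+10}\varepsilon$.

Items occupy at most $k+1$ sites, and $F_H(x)\ge2^{-k}$. So the sum in Lemma 1 is at most $(2^k+2^{20k+11})\varepsilon\le1/2$. It follows that $f_\theta(x)>0$.

**Step 2: Bounding one diagram.** Fix an admissible $\omega$. Now let $\pi=(\omega+Cy)/2$, which is admissible. By (6), the constant term of $\widehat{X_e}$ is $y_e\le2\pi_e/C$. Its degree-one part has seminorm at most $\omega_e+Cy_e=2\pi_e$.

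Let $D$ be a diagram, with $P=P(D)$ and $p=|P|$. If a pattern $T$ shares jobs with $n_T$ crowds, it has at most $1+2n_T\le3^{n_T}$ options in the expansion of (5). The patterns are job-disjoint and the crowds are edge-disjoint, so $\sum_Tn_T\le p$. Thus (5) has at most $3^p$ terms. Also $\prod_S|b_S|\le4^p$.

Each $X^T|_S$ is either $0$ or $X^{T\setminus S}$. So, up to its coefficient, every nonzero term is a product with one factor for each $e\in P$. That factor is $X_e$, $X_e-y_e$ or $(1-y_e)X_e$.

Expand this product into terms $y^{P\setminus Q}X^Q$, whose coefficients are at most one in absolute value. If $Q$ repeats a job, then $X^Q=0$. Otherwise expand $\widehat{X^Q}=\prod_{e\in Q}\widehat{X_e}$ according to the set $Q'\subseteq Q$ of factors that contribute degree one. Only sets with $|Q'|\le k$ survive. There are at most $3^p$ pairs $(Q,Q')$, and each contributes seminorm at most $(2\pi)^P\min\{1,C^{k-p}\}$.

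Finally, $|D|\le2p$. Put $B=2^{15}$, which exceeds $4\cdot3\cdot4\cdot3\cdot2\cdot64$. We obtain
$$2^{|D|}\,\|\widehat{f_D}\|_\omega\le B^p\min\{1,C^{k-p}\}\ \mathrm{wt}_\pi(D).\tag{8}$$
Since $C\ge B$, the factor in front of $\mathrm{wt}_\pi(D)$ is always at most $B^k$. If $p\ge2k$, it is at most $(B^2/C)^k\le2^{-33k}\le\varepsilon/4$.

**Step 3: Summing over the diagrams at a site.** We split the diagrams that occupy a site $i$ into four cases.

**Case 1: one crowd and at most one pattern.** By (5), $f_D$ is $b_S\eta^S$ or $b_S\eta^S\,\theta_T\,X^T|_S$. The function $X^T|_S$ does not depend on the jobs of $S$. So $\widehat{f_D}=0$ by (7).

**Case 2: no crowd.** Then $D$ is a single pattern. By (7), the transforms of these diagrams add up to $\sum_{T:\,i\in V(T)}\theta_Tz^T$. By Lemma 2, the left-hand sides of (8) add up to at most $B^k\varepsilon$.

**Case 3: one crowd and at least two patterns.** The left-hand sides of (8) add up to at most $B^k\varepsilon^2\le\varepsilon/4$.

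**Case 4: at least two crowds.** Here $p\ge2k$, so they add up to at most $\varepsilon/4$.

By Observation 2.3 and multiplicativity, $\widehat{f_\theta}$ is the packing sum $Z$ with weights $\widehat{f_D}$. The four cases show that Lemma 1 applies with $\alpha=2B^k\varepsilon$. For this value, $2\alpha^2=2^{3-2k}\varepsilon\le\varepsilon/4$. In particular, $\mathbb Ef_\theta>0$.

**Step 4: The fixed point.** Let $\kappa(\theta)$ be the array of nonconstant coefficients of $\log\widehat{f_\theta}$. It is centred, and it is continuous in $\theta\in\mathcal B$. For a job $v$, no monomial of $\log Z^{-v}$ involves $v$. So Lemma 1 and the four cases give
$$\sum_{T:\,v\in V(T)}|\kappa(\theta)_T-\theta_T|\,\omega^T\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon4<\varepsilon .$$
This holds for all $v$ and all admissible $\omega$. Hence $\theta\mapsto\theta-\kappa(\theta)$ maps $\mathcal B$ continuously into itself.

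By Brouwer's theorem the map has a fixed point $\theta$, at which $\kappa(\theta)=0$. Then $\widehat{f_\theta}$ is constant, so $\mathbb E[f_\theta\,\eta^T]=0$ for every pattern $T$. Writing $X_e=y_e+\eta_e$, we get
$$\mathbb E[f_\theta X^T]=y^T\,\mathbb Ef_\theta .$$

By Step 1, $f_\theta/\mathbb Ef_\theta$ is a probability density on assignments, which gives (a). The last display is (b), and Observation 2.2 gives (c). This proves Theorem 1.

## 4 Induction

**Proof of Lemma 1.** For a set $I$ of sites, let $Z(I)$ be the packing sum of the objects contained in $I$. We prove two claims by induction on $|I|$: the constant term of $Z(I)$ is positive, and $\rho=Z(I)/Z(I\setminus\{i\})$ satisfies $\|\rho-1\|_\omega\le\alpha$ for all $i\in I$.

*Base case.* We have $Z(\emptyset)=1$.

*Inductive step.* Classifying families by the object that occupies $i$ gives
$$\rho-1=\sum_{\gamma:\ i\in\gamma\subseteq I}w(\gamma)\,\frac{Z(I\setminus\gamma)}{Z(I\setminus\{i\})} .$$
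The quotient is a product of $n=|\gamma|-1$ inverses of earlier ratios. Each inverse is within $\alpha/(1-\alpha)\le2\alpha\le1$ of $1$. So the quotient has seminorm at most $2^n$. This gives $\|\rho-1\|_\omega\le\alpha$. In particular $\rho$ has positive constant term, and the induction is complete.

The quotient is also within $(1+2\alpha)^n-1\le\alpha2^{|\gamma|}$ of $1$. Taking $I$ to be the set of all sites, we get $\|\rho-1-\sum_{\gamma\ni i}w(\gamma)\|_\omega\le\alpha^2$. The power series of the logarithm gives $\|\log\rho-(\rho-1)\|_\omega\le\alpha^2$. Adding these two bounds proves the lemma. □

**Proof of Lemma 2.** After dividing $\theta$ by $\varepsilon$, it suffices to show that the total over all diagrams at $i$ is at most $1$ when $\|\theta\|_*\le1$.

Form a graph whose *nodes* are the patterns and the pairs $(H,L)$ with $L\subseteq H$. The jobs of $(H,L)$ are $V(L)$. Two nodes are adjacent if they share a job. In addition, $T$ is adjacent to $(H,L)$ if $T\cap H\ne\emptyset$.

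Map a diagram to a set of nodes as follows. Keep its patterns. Replace each crowd $S\subseteq H$ by $(H,L)$, where $L$ consists of the edges of $S$ that lie in no pattern of the diagram. Then $P(D)$ is the disjoint union of the patterns and the sets $L$.

The image is connected. If $T$ and $S$ share a job, then the edge of $S$ at that job lies in $L$ or in $T$, and either way the nodes are adjacent. If two crowds share a job, then either their nodes share it, or both nodes are adjacent to the pattern at that job.

A diagram is recovered from its image once we know which pattern edges lie in crowds. So each node set has at most $\prod_T2^{|T|}$ preimages. Define
$$\begin{aligned}
g(T)&=|\theta_T|(\pi/4)^T,&\qquad h(T)&=|T|,\\
g(H,L)&=(\pi/8)^L\exp(-C/2),&\qquad h(H,L)&=|L|+C/2,
\end{aligned}$$
and put $a=g\exp(-h)$. We have $1/64\le\frac18\exp(-2)$. Also, $|P(D)|$ is at least $C$ times the number of crowds. It follows that the preimages of a node set $N$ have total $\mathrm{wt}_\pi$ at most $\prod_{q\in N}a(q)$.

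We need four bounds on sums of $g$.

- The patterns at a given job contribute at most $1/4$.
- The patterns meeting a given group contribute at most $C/2$. Indeed, $(\pi+\mathbf 1_e)/2$ is admissible, so $\sum_{T\ni e}|\theta_T|(\pi/2)^{T\setminus\{e\}}\le2$. Hence $\sum_{T\ni e}g(T)\le\pi_e/2$.
- The pairs with a given group contribute at most $\exp(C/8-C/2)\le1/2$.
- The pairs at a given job contribute at most $(C/8)\exp(-3C/8)\le1/4$.

Together these show that $\sum_{q'\sim q}g(q')\le h(q)$ for every node $q$.

We claim that the connected sets with at most $n$ nodes that contain $q$ have total weight $\prod a$ at most $g(q)$.

*Base case.* For $n=1$, this is $a(q)\le g(q)$.

*Inductive step.* Delete $q$, and choose a neighbour of $q$ in each remaining component. Different components have different chosen neighbours. By the inductive hypothesis, the total is at most
$$a(q)\prod_{q'\sim q}\big(1+g(q')\big)\le a(q)\exp(h(q))=g(q).$$

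If a diagram occupies a job, then its image has a node at that job. If it occupies a group, then its image has a pair with that group. In either case the four bounds give a total of at most $1/2$. □

## 5 Strong negative correlation

We now add a cap to the guarantee of Bansal et al. (2021) and Baveja et al. (2024). Unlike theirs, the statement is existential.

**Theorem 2** *There is an absolute constant $C_0$ such that every instance has a distribution on $E^*$ satisfying Property 1.1 and the following:*

*(a) $\Pr[e\in E^*]=y_e$ for every edge $e$;*

*(b) distinct edges $e,e'$ at one machine have $\Pr[e,e'\in E^*]\le y_ey_{e'}$, and $\Pr[e,e'\in E^*]\le\frac34y_ey_{e'}$ if they lie in one group;*

*(c) with probability one, every group receives at most $C_0$ jobs.*

We first perturb $y$ at random, keeping the group masses bounded, and then apply Theorem 1. Letting each group recommend one job is an idea of Im and Shadloo (2020). Random priorities appear in Harris (2026). Avoiding nearly overloaded constraints goes back to Beck (1991).

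Fix the integral edges and set them aside. Make each ungrouped edge a singleton group. Call $e$ *heavy* if $y_e>9/10$, so that a job or a group has at most one heavy edge. Put $K=10^4$ and start with $\tilde y=y$. Order the machines uniformly at random, and process their groups one at a time in that order. A group $H$ is processed as follows.

1. For each $e\in H$, with job $v$, define a set $A_e$. If $v$ has a heavy edge at an earlier machine, let $A_e=\emptyset$. Otherwise let $A_e$ be the edges of $v$ at later machines. If $e$ itself is heavy, keep only those edges whose group currently has $\tilde y$-mass at most $K$.
2. Draw $O\in\{0,1\}^H$ with at most one nonzero entry and with $\mathbb EO_e=y_e$.
3. For each $e\in H$, add $\tilde y(A_e)(O_e-y_e)/(1-y_e)$ to $\tilde y_e$. Then multiply the values on $A_e$ by $(1-O_e)/(1-y_e)$.

**Observation 5.1.** Given the order, $\tilde y$ is a martingale of fractional assignments. At the end, every group has $\tilde y$-mass at most $K+15$.

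*Proof* The update is unbiased and preserves the total of each job. As long as no heavy edge of $v$ has been processed, its unprocessed edges satisfy $\tilde y_e=\lambda_vy_e$ for a common $\lambda_v\ge0$. Since $y(A_e)\le1-y_e$, the values stay nonnegative. Since $(1-t)^{-1}\le10^{10t/9}$ on $[0,9/10]$, we also have $\lambda_v<13$.

Call an edge *boosted* if it belongs to $A_e$ for a heavy $e$. Its value does not change after that step. A step boosts at most one edge of any group, and only if that group has mass at most $K$. So the boosted edges of a group total at most $K+1$. Every other edge $e$ ends with value at most $13y_e$, except possibly the one edge of the group with $O_e=1$. □

**Observation 5.2.** At the end, distinct edges at one machine satisfy $\mathbb E[\tilde y_e\tilde y_{e'}]\le y_ey_{e'}$. If they lie in one group, then $\mathbb E[\tilde y_e\tilde y_{e'}]\le\frac34y_ey_{e'}$.

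*Proof* Suppose that a step can change both values, and let $g,g'$ be the edges of the two jobs in the processed group. The increments are $(O_g-y_g)d$ and $(O_{g'}-y_{g'})d'$, where $d,d'$ are known before the step. Both $d$ and $d'$ are nonnegative if $e,e'$ are at the processed machine, and both are nonpositive otherwise. So the covariance of the increments is $-y_gy_{g'}dd'\le0$. Hence $\tilde y_e\tilde y_{e'}$ is a supermartingale given the order, which proves the first claim.

Now let $e,e'\in H$, named so that $e'$ is not heavy. Put $\beta_e=y(A_e)/(1-y_e)$, and likewise for $e'$. At the step for $H$ we have $d=\tilde y_e\beta_e/y_e$. So this step multiplies the product by $1-\beta_e\beta_{e'}$ in conditional expectation.

Define $\gamma_e\in[0,1]$, a function of the order alone, as follows. If the job of $e$ has a heavy edge other than $e$, let $\gamma_e=9/10$ when that edge comes later, and $\gamma_e=0$ otherwise. In all other cases, let $\gamma_e$ be the $y$-mass of the job's later edges divided by $1-y_e$. Define $\gamma_{e'}$ in the same way.

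We have $\beta_{e'}\ge\gamma_{e'}$, and also $\beta_e\ge\gamma_e$ unless $e$ is heavy. If $e$ is heavy, Markov's inequality for the group masses gives $\mathbb E(\gamma_e-\beta_e)^+\le1/K$. In that case, $\tilde y_e\tilde y_{e'}\le169\,y_ey_{e'}$ before the step whenever $\gamma_{e'}>0$. Therefore the final product has expectation at most
$$y_ey_{e'}\big(1-\mathbb E[\gamma_e\gamma_{e'}]+169/K\big).$$

Each of $\gamma_e,\gamma_{e'}$ is a nonnegative combination, of total weight at least $9/10$, of indicators that some other machine comes after the machine of $H$. Any two such events hold together with probability at least $1/3$. So $\mathbb E[\gamma_e\gamma_{e'}]\ge0.27$, and $0.27-0.0169>1/4$. □

*Proof of Theorem 2* Split each group into at most $2(K+15)+1$ subgroups of $\tilde y$-mass at most one. Apply Theorem 1 to $\tilde y$ and these subgroups, with $k=k_0$. Given $\tilde y$, an edge is chosen with probability $\tilde y_e$, and two edges at one machine are both chosen with probability $\tilde y_e\tilde y_{e'}$. Observations 5.1 and 5.2 give (a) and (b). Part (c) holds with $C_0=(2K+31)(k_0+1)$. □

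## 6 Conclusion

For large $k$, we have determined the cap needed for $k$-wise independent rounding exactly for groups of mass at most $1-2^{-k}$, and to within one in general. Three questions remain.

First, does $k$ suffice for groups of full mass? Our proof needs $R^{(k)}1$ to be bounded away from zero. This can fail when such a group receives exactly $k-1$ edges of tiny value.

Second, our $k_0$ is very large, and we do not know $c(2)$. It is possible that $c(k)=k$ for every $k$.

Third, the fixed-point argument gives no efficient algorithm. Can cap $k+1$ be achieved in polynomial time for each fixed $k\ge k_0$?
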